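# Complexity of Unadjusted Annealed Importance Sampling: from a First-Order Analysis to Superlinear Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) estimates a normalizing constant $Z=\int_{\mathbb R^d}e^{-V}$ from the work done along a Langevin trajectory. Guo, Tao and Chen proved that $O(dA^2/\varepsilon^4)$ unadjusted Langevin steps give relative error $\varepsilon$, where $A$ is the smoothness of $V$ times the Wasserstein action of the annealing curve. They left the tightness of this bound open. We show that the same algorithm needs only $O(d^{1/2}A^{3/2}/\varepsilon^3)$ steps. We then prove that no choice of step size and duration recovers the linear dependence on $A$ that holds in continuous time. At sufficiently small inverse-polynomial accuracy, the worst-case number of steps on Gaussian mixtures is
$$\widetilde\Theta\big(\varepsilon^{-3}\min\{d^{1/2}A^{3/2},\ dA^{5/4}\}\big).$$
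In particular, the new general upper bound is optimal for this algorithm throughout $d\lesssim A\le d^2$. The hard target acts as a pump that makes an otherwise telescoping discretization error accumulate.

## 1 Introduction

We consider the computation of $Z=\int e^{-V}$ for a smooth, possibly non-convex potential $V$. The Jarzynski equality (Jarzynski, 1997) and AIS (Neal, 2001) approach this task by slowly deforming an easy distribution into the target.

Guo, Tao and Chen (2026), henceforth GTC, analyzed both methods without isoperimetric assumptions. For a $\beta$-smooth potential and a curve of action $\mathcal A$, they showed that the annealed diffusion needs time $O(\mathcal A/\varepsilon^2)$. Their discretization needs $O(dA^2/\varepsilon^4)$ steps, where $A=\beta\mathcal A$. The first limitation they list is that neither bound is known to be tight.

Gaussian targets tolerate a step size of order $\varepsilon/(\beta d)$ up to logarithms, which suggests that the true complexity is about $dA/\varepsilon^3$. We show that this guess is too small, and that the bound of GTC is too large.

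**Contributions.**

**1.** In Sec. 3, we improve the guarantee for the algorithm of GTC by a factor $\sqrt{dA}/\varepsilon$, under their assumptions. The resulting rate $\varepsilon^{-3}$ is optimal.

**2.** In Sec. 4, we prove our main result, a lower bound that is superlinear in the action. It matches the new upper bound for $A\le d^2$, up to logarithms.

**3.** We match the lower bound on Gaussian mixtures for $A\ge d^2$ as well. On that class, the exponent of the action drops from $3/2$ to $5/4$ at $A=d^2$.

**Related Works.** We group earlier work into three themes.

**I. Guarantees for annealing.** The action entered the analysis of annealed sampling in Guo, Tao and Chen (2025), and He et al. (2026) developed weak and discrete versions of it. Patel, Campbell and Bouchard-Côté (2026) prove single-trajectory limit theorems for AIS with exactly invariant, rapidly mixing kernels. These works do not determine the cost of unadjusted steps.

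**II. Discretization error.** Pedrotti and Whalley (2026) obtained a first-order Wasserstein bias for unadjusted Langevin on smooth, strongly log-concave targets, using martingale cancellation between steps. This is the closest precedent for Thm. 1. We obtain the cancellation from the decomposition of Lyons and Zheng (1988). We combine it with a shifted Girsanov argument (Arnaudon, Thalmaier and Wang, 2006; Altschuler and Chewi, 2024), a device that Nagler, Falk and Habring (2026) applied to log-concave underdamped annealing. Our one-step expansion follows Talay and Tubaro (1990). Sivak, Chodera and Crooks (2013) studied time-step errors in Jarzynski estimates and their correction.

**III. Lower bounds.** Ge, Lee and Lu (2020) proved a $d^{1-o(1)}/\varepsilon^{2-o(1)}$ query lower bound for log-concave normalizing constants. He and Zhang (2025) proved exponential lower bounds for non-log-concave sampling. Neither result is parametrized by the action. Our example borrows intuition from stochastic pumps (Rahav, Horowitz and Jarzynski, 2008) and from countercurrent exchange.

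**Notations and Definitions.** We write $\mu(f)=\int f\,d\mu$ and $\ell=\log(1/\varepsilon)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(\pi_\theta)$ at the current $\theta$. A dot denotes $\partial_\theta$, and $\mathrm i=\sqrt{-1}$. Implicit constants depend only on the schedule exponent $r$ below, and tildes hide powers of $\ell$.

## 2 Preliminaries and Problem Setting

Fix $r\ge1$. The geometric interpolation of GTC is
$$\pi_\theta=Z_\theta^{-1}e^{-V-\lambda(\theta)|x|^2/2},\qquad \lambda(\theta)=2\beta(1-\theta)^r,\qquad\theta\in[0,1].$$
Put $g_\theta=\partial_\theta\log\pi_\theta=-\frac{\dot\lambda}2\big(|x|^2-\pi_\theta(|x|^2)\big)$. The action is $\mathcal A=\int_0^1|\dot\pi|_\theta^2\,d\theta$, where $|\dot\pi|_\theta$ is the $W_2$ metric derivative. By Ambrosio, Gigli and Savaré (2008, Thm. 8.3.1) and duality, $|\dot\pi|_\theta$ is for a.e. $\theta$ the least constant in
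$$|\pi_\theta(g_\theta\psi)|\le|\dot\pi|_\theta\,\|\nabla\psi\|.\tag{1}$$
Conversely, square integrability of that constant implies absolute continuity of the curve.

**Definition 1.** The class $\mathcal S(d,A)$ consists of the $\beta$-smooth targets with $\nabla V(0)=0$, finite second moment and $\beta\mathcal A\le A$. Its subclass $\mathcal G(d,A)$ consists of the mixtures $\mu*\mathcal N(0,\sigma^2I)$ with $1\le\beta\sigma^2\le A$ and $\mu$ supported in $\{|x|\le A\sigma\}$.

We study Alg. 1 of GTC with their uniform grid $\theta_i=i/M$. Given a duration $T$, let $h=T/M$ and $t_-=h\lfloor t/h\rfloor$. The algorithm simulates $x_i=X_{ih}$, where
$$dX_t=-\big(\nabla V(X_{t_-})+\lambda(t/T)X_t\big)dt+\sqrt2\,dB_t,\qquad X_0\sim\pi_0.\tag{2}$$
It returns $\widehat Z=Z_0\exp\big(\frac12\sum_{i<M}(\lambda(\theta_i)-\lambda(\theta_{i+1}))|x_i|^2\big)$. Its error is
$$\Xi:=\log\frac{\widehat Z}{Z}=\sum_{i<M}\log\frac{\pi_{\theta_{i+1}}}{\pi_{\theta_i}}(x_i).$$
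The $i$-th step, whose kernel we call $P_i$, costs one gradient evaluation and reads
$$x_i=x_{i-1}-b_i\big(\nabla V(x_{i-1})+\bar\lambda_ix_{i-1}\big)+\sqrt{2a_i}\,\xi_i,\qquad \xi_i\sim\mathcal N(0,I).\tag{3}$$
Here $\bar\lambda_i\in[\lambda(\theta_i),\lambda(\theta_{i-1})]$. The numbers $b_i$ and $a_i$ are the integrals over the step of $e^{-\Lambda(t)}$ and $e^{-2\Lambda(t)}$, where $\Lambda(t)=\int_t^{ih}\lambda(s/T)\,ds$.

> **Aim:** Call $(T,M)$ *admissible* for a class $\mathcal C$ if $\beta h\le1/10$ and $\Pr(|\Xi|\le\varepsilon)\ge1/2$ for every target in $\mathcal C$. Determine the least admissible $M$, denoted $M^*(\mathcal C)$.

Rescaling space preserves $\beta T$, $\beta h$ and $\beta\mathcal A$, so we may choose $\beta$ freely.

**Remark 1.** GTC ask for success probability $3/4$. They allow an estimate of $Z_0$ that fails with probability $1/8$, and an initial total-variation error of $2^{-5}$. Our upper bounds hold with probability $0.95$, and our lower bounds exclude probability $1/2$. Both therefore transfer to their setting after changing $\varepsilon$ by a constant factor.

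## 3 A First-Order Analysis of the Annealed Importance Sampling

**Theorem 1.** *There are constants $C,C'$ with the following property. Let $\varepsilon\le1$, $\beta T=CA/\varepsilon^2$ and $M\ge C'd^{1/2}A^{3/2}/\varepsilon^3$. Then $\Pr(|\Xi|\le\varepsilon)\ge0.95$ for every target in $\mathcal S(d,A)$.*

**Sketch of Proof.** Take $\beta=1$. Along the reference process of GTC, the drift error of (2) has size $\sqrt{dh}$, and they charge all of it to Girsanov's theorem. Its moving time average is only $h\sqrt d$. We absorb the oscillating part into a small shift of the path and pay only for the average. The full proof is in App. A. $\square$

Gaussian targets already give two necessary conditions, proved in App. B.

**Proposition 1.** *If $A/d$ and $1/\varepsilon$ exceed a large constant, every admissible pair for $\mathcal G(d,A)$ has $\beta T\gtrsim A/\varepsilon^2$ and $\beta h\lesssim\varepsilon/d$. Hence $M\gtrsim dA/\varepsilon^3$.*

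## 4 Superlinear Dependence on the Action

The results of this section hold when, for a sufficiently large constant $C_0$,
$$A\ge C_0d,\qquad d\ge\ell^{C_0},\qquad\varepsilon\le A^{-C_0}.\tag{H}$$

**Theorem 2.** *Under* (H),
$$M^*(\mathcal S(d,A))\ \ge\ M^*(\mathcal G(d,A))\ \gtrsim\ \frac{\min\{d^{1/2}A^{3/2},\ dA^{5/4}\}}{\varepsilon^3\ell^{20}}.$$

**Theorem 3.** *Under* (H), $M^*(\mathcal G(d,A))\lesssim dA^{5/4}\ell^6/\varepsilon^3$.

The table compares the bounds under (H), up to logarithms.

| Range | GTC | Exact order | Valid for |
|---|---|---|---|
| $d\lesssim A\le d^2$ | $dA^2/\varepsilon^4$ | $d^{1/2}A^{3/2}/\varepsilon^3$ | $\mathcal S$ and $\mathcal G$ |
| $A\ge d^2$ | $dA^2/\varepsilon^4$ | $dA^{5/4}/\varepsilon^3$ | $\mathcal G$ |

We outline the lower bound here. Apps. C–E contain the complete proofs.

**(I)** Suppose the trajectory sits in a mode with Fisher information $I$ and entropy $S$. Discretization then adds error at the rate $-h(\dot I/4+\lambda\dot S/2)$. For a single mode this nearly telescopes, to $\widetilde O(\beta hd)$.

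**(II)** We arrange about $A^{1/4}$ modes of equal weight on a ring, and modulate their shapes by a travelling wave. Half of the ring is widening while the other half is narrowing, so the two halves have opposite error rates. The weights stay fixed, which keeps the action small.

**(III)** Faint bridges join the modes about to leave a half to those about to enter it. By crossing them, a trajectory stays in the same half over many periods of the wave, and its error accumulates.

**(IV)** We turn this picture into a test function and show that $\mathbb Ee^{\mathrm i\tau\Xi}\approx-1$ for some $|\tau|\ll1/\varepsilon$. This is incompatible with admissibility.

## 5 Conclusion, Limitations, and Future Directions

Unadjusted AIS is faster than previously known, but discretization makes its cost superlinear in the action. Our lower bounds concern the single-trajectory estimator with a uniform grid and uncorrected weights. They are not oracle lower bounds, and they do not cover Metropolis corrections or averages of many trajectories. Thms. 2 and 3 require (H). For general smooth targets with $A\gg d^2$, the exponent of $A$ remains between $5/4$ and $3/2$. We expect $5/4$, but prove it only for mixtures.

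## References

- J. Altschuler, S. Chewi. Shifted composition III: local error framework for KL divergence. Preprint, 2024.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows*. Birkhäuser, 2008.
- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- E. Carlen. Conservative diffusions. *Comm. Math. Phys.*, 1984.
- K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.
- H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.
- R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. arXiv:1911.03043, 2020.
- W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. ICLR, 2025.
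- W. Guo, M. Tao, Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. ICLR, 2026. arXiv:2502.04575.
- Y. He, T. Jiang, Z. Lei, S. Wang, C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.
- Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.
- T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- L. Nagler, A. Falk, A. Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446, 2026.
- R. Neal. Annealed importance sampling. *Stat. Comput.*, 2001.
- A. R. Patel, T. Campbell, A. Bouchard-Côté. Densely annealed importance sampling. arXiv:2612.40430, 2026.
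- F. Pedrotti, P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.
- S. Rahav, J. Horowitz, C. Jarzynski. Directed flow in nonadiabatic stochastic pumps. *Phys. Rev. Lett.*, 2008.
- D. Sivak, J. Chodera, G. Crooks. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium discrete Langevin dynamics simulations. arXiv:1107.2967, 2013.
- D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

## A Proof of Theorem 1

Take $\beta=1$ and write $m_\theta^2=\pi_\theta(|x|^2)$. This quantity increases with $\theta$, since its derivative is $|\dot\lambda|\operatorname{Var}(|x|^2)/2$.

**Lemma 1.** $d\le m_1^2\le16\mathcal A$.

*Proof.* Let $F=x\cdot\nabla V$. Integration by parts gives $d=\pi_1(F)=\pi_0(F)+2m_0^2$, so $d\le m_1^2$. Since $|F(x)-F(y)|\le(|x|+|y|)|x-y|$, we also get $m_0^2\le m_1W_2(\pi_0,\pi_1)$. Hence $\sqrt{\mathcal A}\ge W_2(\pi_0,\pi_1)\ge\max\{m_0^2/m_1,\,m_1-m_0\}\ge m_1/4$. $\square$

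**Step 1: the reference process.** Let $v_t$ be the minimal velocity field of $t\mapsto\pi_{t/T}$, so that $\int_0^T\|v_t\|^2dt=\mathcal A/T$. There is a diffusion $X$ with marginals $\pi_{t/T}$, noise $\sqrt2\,dB$ and drift $\nabla\log\pi_{t/T}+v_t$. Its time reversal has drift $\nabla\log\pi_{t/T}-v_t$ and a Brownian noise $\sqrt2\,d\bar B$ (Carlen, 1984; Föllmer, 1986).

Let $\Xi_c=\int_0^1g_\theta(X_{\theta T})\,d\theta$. The proof of Thm. 2 in GTC establishes two facts. The law of $X$ has KL divergence $\mathcal A/(4T)$ from the annealed diffusion. Under that diffusion, $\mathbb E|e^{\Xi_c}-1|\le\sqrt{2\mathcal A/T}$. Therefore
$$\Pr(|\Xi_c|>\varepsilon/2)\lesssim\sqrt{A/T}/\varepsilon.$$

Apply Itô's formula to a smooth $G$ in both time directions and subtract. The second-order and score terms cancel, leaving
$$dG(X_t)=\nabla G\,v_t\,dt+\tfrac1{\sqrt2}\big(\nabla G\,dB-\nabla G\,d\bar B\big).\tag{4}$$
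The last term is an Itô integral in reversed time. By mollification, (4) holds for $G=\nabla V\in C^1$.

**Step 2: the shift.** Define
$$\delta_t=\int_0^te^{-(t-s)}\big(\nabla V(X_s)-\nabla V(X_{s_-})\big)ds,\qquad Y=X+\delta.$$
By Fubini's theorem, $\delta_t=\int_0^tk_t(s)\,d[\nabla V(X_s)]$ for a deterministic weight $0\le k_t(s)\le2he^{-(t-s)}$. Now use (4), the Itô isometry in each direction, and $\|\nabla^2V\|_{\rm op}\le1$. This gives
$$\mathbb E|\delta_t|^2\lesssim h^2(d+\mathcal A/T)\lesssim h^2d.$$
The process $Y$ solves (2) with the additional adapted drift
$$v_t(X_t)+\nabla V(Y_{t_-})-\nabla V(X_{t_-})+(\lambda-1)\delta_t.$$
By Girsanov's entropy inequality, the KL divergence of its law from that of (2) is $O(A/T+h^2dT)$.

**Step 3: the work.** Evaluating the error functional on $Y$ gives
$$\Xi(Y)-\Xi_c=\frac1{2T}\int_0^T|\dot\lambda(t/T)|\,\big(|Y_{t_-}|^2-|X_t|^2\big)dt.$$
By Lem. 1, replacing $Y_{t_-}$ with $X_{t_-}$ costs $O(h\sqrt{dA})$ in $L^1$. What remains is an integral against $d|X_t|^2$ with a deterministic weight $O(h/T)$. By (4), it is $O(h\sqrt A)$ in $L^1$. The inequalities of Markov and Pinsker now give
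$$\Pr(|\Xi|>\varepsilon)\lesssim\frac{\sqrt{A/T}}\varepsilon+h\sqrt{dT}+\frac{h\sqrt{dA}}\varepsilon.$$
Choosing $C$ and then $C'$ large proves the theorem. $\square$

## B Proof of Proposition 1

Take $\beta=1$ and $V=\kappa|x|^2/2$. The action is $\frac d4\int\dot\lambda^2(\kappa+\lambda)^{-3}d\theta\lesssim d\kappa^{-1-1/r}$. So this target lies in $\mathcal G(d,A)$ for all $\kappa\in[\kappa_0,1]$, where $\kappa_0^{-1-1/r}\asymp A/d$.

The error $\Xi$ is a quadratic polynomial in Gaussian variables. For such polynomials, $\Pr(|\Xi|\le s\sqrt{\mathbb E\Xi^2})\lesssim\sqrt s$ (Carbery and Wright, 2001). Admissibility thus forces $\mathbb E\Xi^2\lesssim\varepsilon^2$.

By (3), each coordinate is an autoregression with coefficient $\alpha_i=1-b_i(\kappa+\bar\lambda_i)$, where $a_i,b_i\in[h/2,h]$. Let $v_{ij}$ be its covariance and let $\Delta_i=\lambda(\theta_i)-\lambda(\theta_{i+1})$. Then
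$$\operatorname{Var}\Xi=\frac d2\sum_{i,j}\Delta_i\Delta_jv_{ij}^2.$$

**Duration.** For $\kappa=1$, induction gives $v_{ii}\ge1/6$, so $v_{ij}\gtrsim1$ when $|i-j|h\le1$. Splitting time into unit intervals and applying Cauchy–Schwarz gives $\operatorname{Var}\Xi\gtrsim d/(1+T)$. Hence $T\gtrsim d/\varepsilon^2$.

For general $\kappa$, suppose that $T_\kappa:=T\kappa^{1+1/r}\ge10$. The final window $\{\lambda\le2\kappa\}$ lasts for time $T_\kappa/\kappa$. On its second half, $\sum\Delta_i\gtrsim\kappa$, and $v_{ij}\gtrsim1/\kappa$ whenever $|i-j|h\le1/\kappa$. The same splitting gives $\operatorname{Var}\Xi\gtrsim d/T_\kappa$.

Thus every $\kappa\in[\kappa_0,1]$ satisfies either $T_\kappa<10$ or $T_\kappa\gtrsim d/\varepsilon^2$. The second alternative holds at $\kappa=1$, so by continuity it holds at $\kappa_0$. This says $T\gtrsim A/\varepsilon^2$.

**Step size.** Take $\kappa=1$. The $i$-th step contracts the variance, at a rate $1-\alpha_i^2\asymp h$, towards
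$$\frac{2a_i}{1-\alpha_i^2}=\frac1{1+\lambda}\cdot\frac{1-b_i\lambda/2}{1-b_i(1+\lambda)/2}+O(1/M)\ge\frac1{1+\lambda}+\frac h{12}-O(1/M),$$
where $\lambda=\lambda(\theta_i)$. The value $1/(1+\lambda)$ moves by $O(1/M)$ per step. Consequently
$$v_{ii}\ge\frac1{1+\lambda(\theta_i)}+ch\,\mathbf 1_{ih\ge1}-O(1/T).$$
Summing gives $\mathbb E\Xi\ge c'dh-O(d/T)$, so $h\lesssim\varepsilon/d$. $\square$

## C The Characteristic Function of the Error

Assume (H). We write $a\prec b$ if $|a|\le A^{O(1)}b$, with an exponent independent of $C_0$. A quantity is *negligible* if it is $\prec\varepsilon^c$ for an absolute $c>0$. For large $C_0$, negligible quantities are $o(1)$ as $\varepsilon\to0$.

Throughout this appendix the target lies in $\mathcal G(d,A)$, and a frequency $\tau$ is given. We assume
$$\beta^{\pm1},\ (h/\varepsilon)^{\pm1},\ (\varepsilon^2T)^{\pm1}\prec1,\qquad|\tau|\le2/\varepsilon,\qquad(1+|\tau|)\sqrt{\mathcal A/T}=o(1).\tag{5}$$
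Each $\pi_\theta$ is a Gaussian mixture with precision at most $3\beta$ and centers of norm $\prec1$. Let $U=-\log\pi_\theta$. Apart from a quadratic term, its derivatives are posterior cumulants of the center. Hence $\nabla U\prec1+|x|$, and $\nabla^kU\prec1$ for each fixed $k\ge2$. Define
$$u=\tfrac14|\nabla U|^2-\tfrac12\Delta U-\tfrac\lambda2U,\qquad\tilde\pi_\theta=(1+hu)\pi_\theta.$$

**Lemma 2.** *We have $\|U\|\lesssim d\ell$ and $\|u\|\lesssim\beta d\ell$. Outside an event of probability $O(e^{-\ell^2})$, we have $|u|\lesssim\beta d\ell^2$. With $I=\pi_\theta(|\nabla U|^2)$ and $S=\pi_\theta(U)$,*
$$\Gamma:=\pi_\theta(ug)=-\tfrac14\dot I-\tfrac\lambda2\dot S.\tag{6}$$
*In particular, $|\int_a^b\Gamma\,d\theta|\lesssim\beta d\ell$ for all $a,b$.*

*Proof.* We have $|\Delta U|\le3\beta d$, and $\nabla U$ is a conditional expectation of a Gaussian score. Also $U\ge-O(d\ell)$. Let $G$ be a centered Gaussian density of variance $A^{O(1)}$. Since $\pi_\theta(G/\pi_\theta)=1$, we get $\Pr(U>a-\log G)\le e^{-a}$. These facts give the size bounds.

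The first variations of $I$ and $S$ are $2\Delta U-|\nabla U|^2$ and $U-1$, which gives (6). Integrating by parts in $\theta$ gives the last claim. $\square$

Call $f$ *tame* at $\theta$ if $|f|\le2$ and, for $1\le k\le5$, both $\nabla^kf\prec(1+|x|)^{O(1)}$ and $\|\nabla^kf\|\prec\varepsilon$.

**Lemma 3.** *Let $f$ be tame at $\theta=\theta_i$. There is a vector field $\mathsf r$ with $\|\mathsf r\|\prec\varepsilon^{3/2}$ such that*
$$\tilde\pi_\theta\big(f(P_i\psi-\psi)\big)=-h\,\pi_\theta\big((\nabla f+\mathsf r)\cdot\nabla\psi\big)$$
*for every bounded $C^1$ function $\psi$ whose gradient grows polynomially.*

*Proof.* Write the step as $x\mapsto x+\delta$. By (3),
$$\delta=-b\nabla U-b(\bar\lambda_i-\lambda)x+\sqrt{2a}\,\xi.$$
Each of $\bar\lambda_i-\lambda$, $\ b-h+\lambda h^2/2$ and $a-h+\lambda h^2$ is $\prec h^3$.

By mollification, assume that $\psi$ is smooth. Let $\nu=f\tilde\pi_\theta$. Expand $\psi(x+\delta)$ to fifth order with integral remainder, and integrate by parts until one derivative remains on $\psi$. This gives $\nu(P_i\psi-\psi)=\int J\cdot\nabla\psi$, with
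$$J=\sum_{k=1}^4\frac{(-\operatorname{div})^{k-1}(\nu\,\mathbb E\delta^{\otimes k})}{k!}+J',\qquad\|J'/\pi_\theta\|\prec h^3.$$

To check the bound on $J'$, note first that $\mathbb E\delta^{\otimes5}$ has order $h^3$. In the sixth-order remainder, change variables by $x\mapsto x+s\delta$ with $s\in[0,1]$. This is a diffeomorphism with derivative $I+o(1)$ and higher derivatives $\prec1$. After five integrations by parts, the field at $x+s\delta$ is $\prec h^3(1+|x|+|\xi|)^{O(1)}\pi_\theta(x)$. Moreover,
$$\log\frac{\pi_\theta(x)}{\pi_\theta(x+s\delta)}\prec\sqrt h\,(1+|x|^2+|\xi|^2).$$
The Gaussian tails of $x$ and $\xi$ then give the stated $L^2$ bound.

The order-$h$ part of the sum is $-h\pi_\theta\nabla(\nu/\pi_\theta)$. When $\nu=\pi_\theta$, the four terms are, through order $h^2$,
$$b\nabla\pi_\theta,\qquad-a\nabla\pi_\theta-\tfrac{h^2}2\big(\nabla\Delta\pi_\theta+\operatorname{div}(\pi_\theta\nabla^2U)\big),\qquad h^2\nabla\Delta\pi_\theta,\qquad-\tfrac{h^2}2\nabla\Delta\pi_\theta.$$
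Their sum is $h^2\pi_\theta\nabla u$. The factor $1+hu$ therefore cancels all order-$h^2$ terms in which $f$ is not differentiated. By Cauchy–Schwarz, $\|\mathsf r\|\prec h^2+h\sum_{k=1}^3\|\nabla^kf\|^{1/2}\prec\varepsilon^{3/2}$. $\square$

Define $\phi_1=1$ and, going backwards,
$$\phi_\theta=(\pi_{\theta_i}/\pi_\theta)^{\mathrm i\tau}\,P_i\phi_{\theta_i},\qquad\theta\in[\theta_{i-1},\theta_i).$$
Then $|\phi_\theta|\le1$ and $\pi_0(\phi_0)=\mathbb Ee^{\mathrm i\tau\Xi}$. Between grid points, $\dot\phi=-\mathrm i\tau g\phi$. For a family $(f_\theta)$, put
$$\mathcal E(f)=h\sum_{i=1}^M\|\nabla f_{\theta_i}\|^2+T\int_0^1\|\nabla f_\theta\|^2d\theta.$$

**Lemma 4.** *We have $\mathcal E(\phi)\lesssim1$. Let $(f_\theta)$ be tame and piecewise absolutely continuous in $\theta$, with $\|\dot f\|\prec1$ and $\mathcal E(f)=o(1)$. Suppose its jumps $[f]$ are off the grid and their number is $\prec1$. Then*
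$$\pi_1(f_1)-\pi_0(f_0\phi_0)=\int_0^1\pi_\theta\big(\phi\,(\dot f-\mathrm i\tau h\,ugf)\big)d\theta+\sum_{\rm jumps}\pi_\theta(\phi\,[f])+o(1).\tag{7}$$

*Proof.* Let $v_i=P_i|\phi_{\theta_i}|^2-|P_i\phi_{\theta_i}|^2\in[0,1]$. Gaussian integration by parts and Bessel's inequality give $h|\nabla P_i\phi_{\theta_i}|^2\le v_i$. The phase factor in $\phi_\theta$ has gradient $\prec\varepsilon^2|x|$.

For $\theta\in[\theta_{i-1},\theta_i]$ and $|x|\le\varepsilon^{-1/4}$, we have $\pi_\theta\le2\tilde\pi_{\theta_i}$. The remaining region contributes less than any fixed power of $\varepsilon$. Hence $\mathcal E(\phi)\lesssim o(1)+\sum_i\tilde\pi_{\theta_i}(v_i)$. Telescoping gives
$$\sum_i\tilde\pi_{\theta_i}(v_i)=O(1)+\sum_i\tilde\pi_{\theta_i}\big((P_i-1)|\phi_{\theta_i}|^2\big)-\int_0^1(\partial_\theta\tilde\pi_\theta)(|\phi_\theta|^2)\,d\theta.$$
By Lem. 3 with $f=1$ and by (1), this is $O(1)+o(1)\sqrt{\mathcal E(\phi)}$. The first claim follows.

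Now follow the quantity $\tilde\pi_\theta(f_\theta\phi_\theta)$. At a grid point it jumps by $h\pi_\theta((\nabla f+\mathsf r)\cdot\nabla\phi)$. These jumps total $o(1)$ by Cauchy–Schwarz, because $T\|\mathsf r\|^2\prec\varepsilon$. Between jumps, its derivative is
$$\pi_\theta\big(\phi\,(\dot f-\mathrm i\tau h\,ugf)\big)+(1-\mathrm i\tau)\pi_\theta(gf\phi)$$
up to a term $\prec h$. By (1) and (5), the second term integrates to $O((1+|\tau|)\sqrt{\mathcal A/T})=o(1)$. Replacing $\tilde\pi_\theta$ by $\pi_\theta$ at the endpoints and at the jumps of $f$ has negligible cost. $\square$

## D Proof of Theorem 2

### D.1 Parameters

If $A\le d\ell^{40}$, Prop. 1 gives the theorem. Otherwise, work in units where $\beta=\ell^2$, and fix a small constant $\eta>0$. Constants in $O(\cdot)$ do not depend on $\eta$, and $o(1)$ is taken with $\eta$ fixed. Set $d'=d-3$ and
$$m=\frac{\sqrt A}{\ell^6},\quad n=2\lceil\sqrt m\,\ell^2\rceil,\quad R=n\ell,\quad N=\Big\lfloor\frac{\eta m}\ell\Big\rfloor,\quad D=\min\{\eta\sqrt{d'},n\},\quad\Sigma=\frac{\sqrt{d'}DN}n.$$
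Then $\Sigma\ge c_\eta\min\{\sqrt{dA},dA^{1/4}\}/\ell^7$. We also have $d\ell^4+n=o(\Sigma)$ and $R^2+d=o(m^2)$.

Suppose that $(T,M)$ is admissible and $M\le A\Sigma/(\varepsilon^3\ell^3)$. It suffices to reach a contradiction. By Prop. 1,
$$\beta T\gtrsim A/\varepsilon^2,\qquad\ell\varepsilon/\Sigma\lesssim h\lesssim\varepsilon.\tag{8}$$
Put $p=n^2m/T$ and $q=\varepsilon^3$. Note that $(p/\varepsilon^2)^{\pm1}\prec1$.

### D.2 The Target Distribution

**Components.** Let $I_1$ and $S_1$ be the Fisher information and entropy of the density on $\mathbb R$ proportional to $e^{-(1+\lambda)y^2/2}\cosh(\varsigma y)$. Put
$$H(\lambda,\varsigma)=\partial_\varsigma\big(I_1/4+\lambda S_1/2\big).$$
The expression in parentheses is real analytic in $\varsigma>0$, as the substitution $w=\varsigma y$ shows. Its limits at $0$ and $\infty$ differ by $\frac\lambda2\log2$. We may therefore fix $\varsigma_0\in[2,3]$ with $H_0:=H(3/5,\varsigma_0)\ne0$.

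Write $x=(s,z,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^{d'}$. Let $\varrho_0=\varsigma_0\sqrt{d'}$ and
$$K=[-2m,2m]\times[-3R,3R]^2\times[\varrho_0,\varrho_0+D].$$
For $c=(c_s,c_z,\varrho)\in K$, put $\varsigma=\varrho/\sqrt{d'}$. Let $\mathbf c=(c_s,c_z,\pm\varsigma,\dots,\pm\varsigma)\in\mathbb R^d$ have independent uniform signs, so that $|\mathbf c|=|c|$. Define
$$\gamma_{\theta,c}=\operatorname{Law}\Big(\frac{\mathbf c}{1+\lambda}+\frac\xi{\sqrt{1+\lambda}}\Big),\qquad\xi\sim\mathcal N(0,I).$$
This product measure has Poincaré constant $O(1)$. Its score is $-(1+\lambda)x+(c_s,c_z,(\varsigma\tanh\varsigma y_i)_i)$, which is $2$-Lipschitz in $c$. Coupling the signs gives
$$|\nabla_c\,\gamma_{\theta,c}(\psi)|\le\gamma_{\theta,c}(|\nabla\psi|),\qquad\operatorname{KL}(\gamma_{\theta,c}\|\gamma_{\theta,c'})\le|c-c'|^2/2.\tag{9}$$

**Mixing measure.** Let $\omega(c)=|c|^2-\varrho_0^2\ge0$. For $0\le j\le N$ and $k\in\mathbb Z_n$, define *stations* and points on a ring by
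$$t_j=\frac m2+j\ell,\qquad\zeta_k=(2R,0)+R\Big(\cos\frac{2\pi k}n,\sin\frac{2\pi k}n\Big).$$
Let $\chi(t)=(1-\operatorname{dist}(t,[t_0-\ell,t_N+\ell]))_+$. The mixing measure has three parts.

- *Tubes.* For $t\in[0,2m]$, let $c_k(t)$ be the point with $\omega=t^2$, $c_s\ge0$ and
$$c_z=\chi(t)\zeta_k,\qquad\varrho=\varrho_0+\chi(t)D\operatorname{dist}\Big(\frac{k-(t-t_0)/\ell}n,\ \mathbb Z\Big).$$
Its speed is $O(R)$ on the two unit intervals where $\chi$ varies, and $O(1)$ elsewhere. Let $\nu_k$ be the image of $2t\,dt$ under $c_k$.

- *Bridges.* For $0<j<N$ and $|k-j|\le\eta n+1$ (mod $n$), the *partner* of $k$ at station $j$ is $k'=2j-1+n/2-k$. Join $c_k(t_j)$ to $c_{k'}(t_j)$ within $\{\omega=t_j^2,\ c_s>0\}$, moving $(c_z,\varrho)$ linearly over $[0,1]$. This curve has speed $O(R)$. Let $\nu_{jk}$ be the image of the uniform law.

- *Floor.* Let $\nu_{\rm fl}$ be the sum of the Lebesgue measures on all faces of $K$, including $K$ itself and its vertices.

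Set
$$\nu=\frac1n\sum_k\nu_k+\frac{pm}n\sum_{j,k}\nu_{jk}+q\,\nu_{\rm fl},\qquad w_\theta(c)=e^{-(\omega(c)-\bar\omega_\theta)^2/(8m^2)},\qquad\bar\omega_\theta=m^2\,\frac{1-\lambda}{1+\lambda}.$$
Define $e^{-V}$ as the even part, in $x$, of $\int\gamma_{1,c}\,w_1(c)\,\nu(dc)$. Completing the square shows that $\pi_\theta$ is proportional to the even part of $\int\gamma_{\theta,c}\,w_\theta\,d\nu$ for every $\theta$.

Let $\pi_\theta^k$ and $\pi_\theta^{\rm fl}$ be the normalized mixtures obtained from $\nu_k$ and $\nu_{\rm fl}$ alone. All tubes have the same $w_\theta$-mass. This mass is $\gtrsim\max_Kw_\theta$, and it is $\asymp m$ when $\bar\omega_\theta\ge0$. Hence the bridges carry probability $O(p)$, the floor carries probability $\prec q$, and $\pi_\theta^k\lesssim n\pi_\theta$.

On a tube, the parameter $t$ has a unimodal density $\rho_\theta\prec1$. Put $t_*=\sqrt{\bar\omega_\theta\vee0}$. When $t_*\asymp m$, the variable $t-t_*$ is $O(1)$-sub-Gaussian.

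**Lemma 5.** *The target belongs to $\mathcal G(d,A)$. For all $\theta,k,t$ and $\psi$,*
$$\operatorname{Var}_{\pi^k_\theta}\psi+\rho_\theta(t)\,\big|\gamma_{\theta,c_k(t)}(\psi)-\pi_\theta^k(\psi)\big|^2\prec\|\nabla\psi\|^2.\tag{10}$$

*Proof.* **Smoothness.** Since $V$ is even, $\nabla V(0)=0$. As a function of $c$, the product $\gamma_{1,c}(x)w_1(c)$ is proportional to $e^{-\Psi(c)}$, where
$$\Psi(c)=\frac{|c|^2}4+\frac{\omega(c)^2}{8m^2}-c_ss-c_z\cdot z-\sum_i\log\cosh(\varsigma y_i).$$
Because $y^2\operatorname{sech}^2(\varsigma y)\le\varsigma^{-2}\le1/4$, we have $\frac14I\preceq\nabla^2\Psi\preceq CI$ on $K$, uniformly in $x$.

Let $c_x$ minimize $\Psi$ on $K$. Then $\Psi(c)\ge\Psi(c_x)+|c-c_x|^2/8$. On the face containing $c_x$ in its relative interior, the tangential gradient vanishes at $c_x$. Therefore $\int e^{-\Psi}d\nu_{\rm fl}\gtrsim e^{-\Psi(c_x)}$. Multiplying by $e^{-\lambda|x|^2/2}$ gives the pointwise bound
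$$w_\theta(c)\gamma_{\theta,c}\lesssim\int w_\theta(c')\gamma_{\theta,c'}\,\nu_{\rm fl}(dc')\qquad\text{for all }c\in K.\tag{11}$$

Taking the even part amounts to symmetrizing $\nu$ in $(c_s,c_z)$, which preserves $K$ and the floor. So the posterior of $c$ satisfies $\Pr(|c-c_x|>a\mid x)\prec q^{-1}e^{-a^2/8}$, and its variance is $O(\ell)$. Also, $\operatorname{Cov}(\mathbf c\mid c,x)\preceq16I$, and $\mathbb E[\mathbf c\mid c,x]$ is $2$-Lipschitz in $c$. Thus $\nabla^2V=I-\operatorname{Cov}(\mathbf c\mid x)$ has norm $O(\ell)\le\beta$.

**Tubes.** Let $t^\circ$ be the mode of $\rho_\theta$, and put $\bar\psi(t)=\gamma_{\theta,c_k(t)}(\psi)$. Unimodality and (9) give
$$\rho_\theta(t)|\bar\psi(t)-\bar\psi(t^\circ)|^2\le2m\int|\bar\psi'|^2\rho_\theta\prec\|\nabla\psi\|^2.$$
Together with the Poincaré inequality for the components, this proves (10).

**Floor.** Every $c\in K$ with $c_s\ge0$ is joined to $c_*=(t_*,0,\varrho_0)$ by a path in $K$ of length $O(m)$ along which $w_\theta$ does not decrease. To build it, shrink $(c_z,\varrho-\varrho_0)$ to zero while raising $c_s$ to keep $\omega$ fixed, holding $c_s$ at $2m$ if it gets there. Then move along the axis.

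By (9) and (11), $w_\theta(c)|\gamma_{\theta,c}(\psi)-\gamma_{\theta,c_*}(\psi)|^2\prec\nu_{\rm fl}(w_\theta)\,\pi_\theta^{\rm fl}(|\nabla\psi|^2)$. For even $\psi$, symmetry covers $c_s<0$. Hence
$$\operatorname{Var}_{\pi^{\rm fl}_\theta}\psi\prec\pi_\theta^{\rm fl}(|\nabla\psi|^2)\prec q^{-1}\|\nabla\psi\|^2.$$

**Action.** Let $\bar\pi_\theta$ be the even part of $\frac1n\sum_k\pi_\theta^k$. On a tube, $\omega$ has the law $\mathcal N(\bar\omega,4m^2)$ conditioned on $[0,4m^2]$. Increasing $\bar\omega$ by $a$ gives a law stochastically between the old law and its translate by $a$. The quantile coupling thus has $0\le\partial_{\bar\omega}\omega\le1$, that is, $0\le\partial_{\bar\omega}t\le1/(2t)$. Consequently
$$\mathbb E\int|\partial_{\bar\omega}c_k(t)|^2d\bar\omega\le\mathbb E\int_{t_{\rm init}}^{2m}\frac{|c_k'(t)|^2}{2t}dt\lesssim\log m+\frac{R^2}m\lesssim\ell^6.$$
Here $t_{\rm init}$ is the value of $t$ at $\theta=0$, and we used that $\omega$ has a bounded density. We have $|\dot{\bar\omega}|\lesssim\beta m^2$, and the factors $1+\lambda$ add $O(\beta^2m^2)$. So $\bar\pi_\theta$ has action $O(m^2\ell^8)$.

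By (11), $\pi_\theta-\bar\pi_\theta\prec p\,\pi^{\rm fl}_\theta$. The logarithmic $\theta$-derivatives of $\pi_\theta$ and $\bar\pi_\theta$ differ by a constant $\prec p$. Therefore $\partial_\theta(\pi_\theta-\bar\pi_\theta)\prec p(1+|x|^2)\pi_\theta^{\rm fl}$.

This signed measure is even and has mass zero. Its pairing with any $\psi$ is thus $\prec pq^{-1/2}\|\nabla\psi\|$, and $pq^{-1/2}$ is negligible. Since $\bar\pi_\theta\le2\pi_\theta$, (1) gives $\beta\mathcal A\lesssim m^2\ell^{10}=o(A)$. $\square$

### D.3 The Error Rate of a Tube

Let $\Theta=[\theta_a,\theta_b]$ be the interval on which $t_0\le t_*\le t_N$. On it, $\lambda=3/5+O(\eta)$. Put
$$\tau=\frac\pi{hH_0\Sigma},\qquad\alpha(\theta)=\pi\,\frac{t_*-t_0}{N\ell},\qquad\Gamma_k=\pi_\theta^k(ug).$$
By (8), $|\tau|\varepsilon=o(1)$ and (5) holds.

For $\theta\in\Theta$, the Gaussian tails give the following *localization*. Up to reflection and outside an event of probability $\prec q$:

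- $c$ lies on a tube with $|t-t_*|\le\ell/3$, or on a bridge of the station nearest to $t_*$;
- $|(1+\lambda)z-c_z|<\ell$.

**Lemma 6.** *There are functions $e_k$ on $\Theta$, with $e_k(\theta_a)=0$, $|e_k|\le1/n$ and $\dot e_k\prec1$, such that*
$$\tau h\,\Gamma_k=\pm(1+O(\eta))\,\dot\alpha+\dot e_k+O(d|\dot\lambda|/\Sigma)\quad\text{a.e.}$$
*The sign is positive when $\frac1n(k-(t_*-t_0)/\ell)\in(0,\frac12)$ mod $1$, and negative otherwise.*

*Proof.* Define $U^k,u^k,g^k$ from $\pi_\theta^k$ in the same way as $U,u,g$ from $\pi_\theta$. The difference $g-g^k$ is a constant $\prec p$.

Let $\wp(x)$ be the posterior probability of the unreflected tube $k$. Localization gives $\pi_\theta^k(1-\wp)\prec p$, and we have $\pi_\theta^k(1/\wp)\lesssim n$. Up to a constant, $U-U^k=\log\wp$, and $|\log\wp|\le(1-\wp)/\sqrt\wp$. The first two derivatives of $U-U^k$ are differences of posterior means and covariances, so they are $\prec1-\wp$. Constants integrate to zero against $g^k$. Hölder's inequality and (6) therefore give, up to a negligible error,
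$$\Gamma_k=\pi_\theta^k(u^kg^k)=-\tfrac14\partial_\theta I(\pi_\theta^k)-\tfrac\lambda2\partial_\theta S(\pi_\theta^k).$$

We next replace $\pi_\theta^k$ by $\gamma^*=\gamma_{\theta,c_k(t_*)}$. Under $\pi_\theta^k$ we have $\mathbb E|c-c_k(t_*)|^2\lesssim1$, which has two consequences.

- The difference $S(\pi_\theta^k)-\mathbb ES(\gamma_{\theta,c})$ is the mutual information of $c$ and $x$. It is $O(1)$ by (9).
- The difference $\mathbb EI(\gamma_{\theta,c})-I(\pi_\theta^k)$ is the mean posterior variance of the component score. It is $O(1)$ because that score is Lipschitz in $c$.

Where $\chi=1$, both $I$ and $S$ are $O(\Sigma/(N\ell))$-Lipschitz along the tube, since $d'|\partial_t\varsigma|=\Sigma/(N\ell)$. So their values at $\pi_\theta^k$ and at $\gamma^*$ differ by $O(1+\Sigma/(N\ell))$. Define
$$\Gamma_k^*=-\tfrac14\partial_\theta I(\gamma^*)-\tfrac\lambda2\partial_\theta S(\gamma^*),\qquad e_k=\tau h\int_{\theta_a}^\theta(\Gamma_k-\Gamma_k^*).$$
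Integration by parts gives $|e_k|\lesssim1/\Sigma+1/(N\ell)=o(1/n)$. Finally, the chain rule gives
$$\Gamma_k^*=\pm\frac\Sigma{N\ell}H(\lambda,\varsigma)\,\dot t_*+O(d|\dot\lambda|),$$
and $H(\lambda,\varsigma)=H_0+O(\eta)$. $\square$

### D.4 The Test Function

For $0<j<N$, the interval $\{\theta:|t_*-t_j|\le1\}$ has length $\gtrsim1/(m\beta)$. Choose $\vartheta_j$ in it at which $\|\nabla\phi\|^2$ is at most twice its average over the interval. By Lem. 4,
$$\sum_j\|\nabla\phi_{\vartheta_j}\|\lesssim\sqrt{Nm\beta/T}\lesssim m\sqrt{\ell/T}.\tag{12}$$
Set $\vartheta_0=\theta_a$ and $\vartheta_N=\theta_b$. All switching times below may be moved slightly off the grid.

Let $Q$ be the $1$-periodic function that equals $x/\eta$ clipped to $[-1,1]$ for $|x|\le1/4$, and satisfies $Q(1/2-x)=Q(x)$. For $\theta\in[\vartheta_j,\vartheta_{j+1})$, give tube $k$ the label
$$F_k(\theta)=\exp\Big(\mathrm i\,\alpha(\theta)\,Q\Big(\frac{k-j}n\Big)+\mathrm i\,e_k(\theta)\Big).$$
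Partners at the station nearest to $t_*$ have labels within $O(1/(\eta n))$ of each other.

The chords $[\zeta_k,\zeta_{k'}]$ of one station are parallel and have length $\asymp R$. These chords and the unpaired ring points are mutually at distance at least $5\ell$. We can therefore choose smooth, even, compactly supported functions $\psi_k\ge0$ on $\mathbb R^2$, depending only on the nearest station, such that:

- $\sum_k\psi_k\le1$, and derivatives of each fixed order are $O(1)$;
- $\psi_k=1$ on the disc of radius $\ell$ about $\zeta_k$;
- within distance $\ell$ of a chord, $\psi_k+\psi_{k'}=1$ and $|\nabla\psi_k|\lesssim1/R$.

Define
$$f_\theta(x)=\begin{cases}\exp\big(\mathrm i\tau h\int_0^\theta\Gamma\big),&\theta<\theta_a,\\[2pt] \sum_kF_k(\theta)\,\psi_k((1+\lambda)z),&\theta\in\Theta,\\[2pt] -\exp\big(\mathrm i\tau h\int_{\theta_b}^\theta\Gamma\big),&\theta>\theta_b.\end{cases}$$
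By Lem. 2, the two outer exponents are $O(d\ell^3/\Sigma)=o(1)$.

By localization, $f_\theta$ is locally constant outside a set of probability $O(p)$, so it is tame. Moreover,
$$T\|\nabla f_\theta\|^2\lesssim\frac{Tp}{(\eta nR)^2}+o(1)=o(1).$$
Thus Lem. 4 applies, and we bound the right side of (7). The functions $f,\phi,u,g$ are even, so we may ignore reflected components.

**The integral.** Outside $\Theta$, set $F_k=f_\theta$. Discarding the bridges and the floor has negligible cost. By (10), replacing $\phi$ with its mean on each tube costs $\prec\int\|\nabla\phi\|d\theta\prec\varepsilon$. The modulus of the integral is therefore at most
$$\int_0^1\frac1n\sum_k\big|\dot F_k-\mathrm i\tau h\,\Gamma_kF_k\big|\,d\theta+o(1).$$
There are three ranges of $\theta$.

- On $\Theta$, the value $Q((k-j)/n)$ equals the sign in Lem. 6 for all but an $O(\eta)$ fraction of the tubes. This range contributes $O(\eta)+O(d/\Sigma)$.
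- When $t_*$ is at distance at least $3\ell$ from $[t_0,t_N]$, all tubes coincide up to probability $e^{-c\ell^2}$. So $\Gamma_k-\Gamma$ is negligible.
- On the two remaining intervals, $\lambda$ changes by $O(\ell/m)$. There $|\Gamma|+\frac1n\sum_k|\Gamma_k|\lesssim\|u\|\|g\|\lesssim d\ell^3m|\dot\lambda|$. This range contributes $O(d\ell^4/\Sigma)$.

The integral is thus $O(\eta)+o(1)$.

**The jumps at $\vartheta_j$, $0<j<N$.** Such a jump contributes $\frac1n\sum_k[F_k]\,\pi_\theta^k(\phi)+O(p)$. Only bridged tubes change label, each by $O(1/(\eta n))$. Dropping the factors $e^{\mathrm ie_k}$ costs $O(n^{-2})$. After that, the symmetry of $Q$ gives $[F_{k'}]=-[F_k]$, because $k'-j=n/2-(k-j+1)$.

At time $\vartheta_j$, each bridge of station $j$ has probability $\gtrsim p/n$, and $\rho_\theta(t_j)\gtrsim1$. Integrate (9) along the bridges, apply Cauchy–Schwarz, and use (10) at their endpoints. This gives
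$$\frac1n\sum_{\rm pairs}\big|\pi_\theta^k(\phi)-\pi_\theta^{k'}(\phi)\big|\lesssim\frac R{\sqrt p}\,\|\nabla\phi_{\vartheta_j}\|.$$
By (12) and $pT=n^2m$, these jumps together contribute at most a constant times
$$\frac R{\eta n}\cdot\frac{m\sqrt\ell}{\sqrt{pT}}+\frac N{n^2}+Np\ \lesssim\ \frac1{\eta\sqrt\ell}+o(1)=o(1).$$

**The other jumps.** A change of the nearest station alters $f$ only off the discs, so these changes cost $O(Np)=o(1)$ in total. At $\theta_a$ all labels equal $1$, so that jump costs $o(1)$. At $\theta_b$ we have $\alpha=\pi$. All but an $O(\eta)$ fraction of the labels then equal $e^{\pm\mathrm i\pi}+o(1)=-1+o(1)$, so that jump costs $O(\eta)+o(1)$.

**Conclusion.** Since $f_0=1$ and $f_1=-1+o(1)$, identity (7) yields
$$\mathbb Ee^{\mathrm i\tau\Xi}=-1+O(\eta)+o(1).$$
On the other hand, admissibility and $|\tau|\varepsilon=o(1)$ give $\mathbb E\cos(\tau\Xi)\ge-o(1)$. For small $\eta$ this is a contradiction. $\square$

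## E Proof of Theorem 3

Take $\beta=1$, $T=A\ell/\varepsilon^2$ and $M=\lceil dA^{5/4}\ell^6/\varepsilon^3\rceil$. Then $h\asymp\varepsilon/(dA^{1/4}\ell^5)$, and (5) holds for every $|\tau|\le2/\varepsilon$.

**Step 1: a majorant for $g$.** By Lem. 1, we can cut $[0,1]$ into $O(\sqrt A)$ intervals of length at most $1/(2r\sqrt A)$, on each of which $m_\theta^2$ changes by at most $\sqrt A$. Let $\delta(\theta)$ be the distance to the nearest endpoint.

On each interval, $\log Z$ as a function of $\lambda$ stays within $1/2$ of its tangent lines. The values $\lambda\pm\delta\dot\lambda/r$ lie in the same interval's range of $\lambda$. Therefore $\pi_\theta(e^{\pm\delta g/r})\le e^{1/2}$. Define
$$\mathsf n(\theta)=\frac{\ell^2}{\max\{\delta(\theta),A^{-5}\}}.$$
Then $\sqrt A\le\mathsf n\prec1$ and $\int\mathsf n\lesssim\sqrt A\,\ell^3$. We also have $\pi_\theta(|g|>\mathsf n)\lesssim e^{-c\ell^2}$. When $\delta<A^{-5}$, this last bound follows directly from the Gaussian tails of the mixture.

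Let $\bar u$ be a smooth truncation of $u$, bounded by $u_*=2d\ell^3$ and equal to $u$ where $|u|\le u_*/2$. By Lem. 2, the events $\{\bar u\ne u\}$ and $\{|g|>\mathsf n\}$ contribute less than any fixed power of $\varepsilon$ below.

**Step 2: a corrector.** Let $L=\Delta-\nabla U\cdot\nabla$ and $s=T/\mathsf n$, so that $|\dot s|\le s\mathsf n$. Put $\psi=(1-sL)^{-1}\bar u$. Then $|\psi|\le u_*$, and for every test function $\varphi$,
$$\pi_\theta\big((\bar u-\psi)\varphi\big)=s\,\pi_\theta(\nabla\psi\cdot\nabla\varphi).$$
Taking $\varphi=\psi$ gives $s\|\nabla\psi\|^2\le u_*^2$.

For higher derivatives, write $\psi=\int_0^1s^{-1}e^{-t/s}e^{tL}\bar u\,dt+e^{-1/s}e^L\psi$. Derivatives of the first term are $\prec s^{-1}(1+|x|)^{O(1)}$. The drift of $L$ is $3$-Lipschitz, with higher derivatives $\prec1$. Iterating the Bismut formula (Elworthy and Li, 1994) therefore gives, for fixed $k\ge1$,
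$$|\nabla^ke^L\psi|\prec\min\big\{u_*,\ (e^L|\nabla\psi|^2)^{1/2}\big\}.$$
Since $s^{-1/2}\prec\varepsilon$, the function $f=1+\mathrm i\tau h\psi$ is tame.

Differentiating the equation for $\psi$ in $\theta$ gives
$$\pi_\theta\big(\varphi\,[\,g(\bar u-\psi)+\dot{\bar u}-\dot\psi\,]\big)=\pi_\theta(J\cdot\nabla\varphi),\qquad J=(\dot s+sg)\nabla\psi+s\nabla\dot\psi.\tag{13}$$
Direct differentiation gives $\dot u=\frac12(Lg+\lambda g-\dot\lambda U)$, whose norm is $O(\mathsf nu_*)$. Taking $\varphi=\dot\psi$ in (13) yields $\|\dot\psi\|+\sqrt s\,\|\nabla\dot\psi\|\lesssim\mathsf nu_*$. Hence $\|J\|\lesssim u_*\sqrt{T\mathsf n}$.

**Step 3: conclusion.** Let $\kappa=|\tau|hu_*(\int\mathsf n)^{1/2}$, so that $\kappa\lesssim\ell^{-1/2}$. We have $\mathcal E(f)\lesssim\kappa^2$, so Lem. 4 applies. Its integrand involves
$$\dot f-\mathrm i\tau h\,ugf=\mathrm i\tau h(\dot\psi-ug)+\tau^2h^2ug\psi.$$
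The last term contributes $O(\kappa^2)+o(1)$. For the first term, (13) gives
$$\pi_\theta\big(\phi(\dot\psi-\bar ug)\big)=\pi_\theta(\phi\,\dot{\bar u})-\pi_\theta(g\psi\phi)-\pi_\theta(J\cdot\nabla\phi).$$
Multiply by $\tau h$ and integrate over $\theta$.

- The $J$ term is $O(\kappa)$, because $\mathcal E(\phi)\lesssim1$.
- The terms $\pi_\theta(g\psi\phi)$ and $\pi_\theta(g\phi)$ are negligible by (1).
- The term $\pi_\theta(\phi Lg)=-\pi_\theta(\nabla\phi\cdot\nabla g)$ is negligible.
- The term containing $\dot\lambda U$ is $O(|\tau|hd\ell)=O(\kappa)$.

Since $f_0,f_1=1+o(1)$, we obtain $\mathbb Ee^{\mathrm i\tau\Xi}=1+o(1)$ uniformly for $|\tau|\le2/\varepsilon$. The standard truncation inequality for characteristic functions then gives
$$\Pr(|\Xi|>\varepsilon)\le\frac\varepsilon2\int_{-2/\varepsilon}^{2/\varepsilon}\big(1-\mathbb Ee^{\mathrm i\tau\Xi}\big)d\tau=o(1).\qquad\square$$
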